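# A Short Proof of the ARSA Guarantee for Facility Location with Kink Demand and Identical Network Benefits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kung and Liao (2018) propose the algorithm ARSA for a competitive facility location problem with network effects. Their main guarantee assumes that demand is a kink function whose cap no single facility reaches, that network benefits are identical, and that some facility is profitable alone. With its relaxations formed and solved as in their analysis, ARSA then earns at least $\frac{1}{2+r}$ of the optimal profit, where $r$ measures the spread of the stand-alone profits. We give a short, self-contained proof. The profit is the minimum of two affine functions. Rounding to the cheaper of ARSA's two candidates cannot decrease the first, and it decreases the second by at most the effect of one swap. We also repair the proof of the companion guarantee $\max\{\frac12,\frac1{2+r}\}$, which applies when, in addition, the network benefits are zero.

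**Keywords:** facility location, network effect, approximation algorithm, linear programming rounding.

## 1 Introduction

A station in a bike sharing system is valuable partly for itself and partly for the trips it opens to other stations. Yet a city has only so many riders, so at some point new stations add cost without adding revenue. Kung and Liao (2018) model this trade-off as a profit maximization problem and propose the approximation-relaxation-sorting-aggregation algorithm (ARSA). For each possible number of facilities, ARSA solves a linear program and rounds the solution to two candidate plans.

Their main result, Proposition 3 of their paper, is that ARSA achieves the ratio $\frac1{2+r}$ under three assumptions: kink demand that no single facility saturates, one facility that is profitable alone, and identical network benefits. Their proof begins with a lemma that counts binding constraints. The lemma shows that a fractional solution has two fractional components and lies exactly at the kink. The proof then separates the integral and fractional cases. In the latter, it shows that one candidate lies below the kink, expands the two objective values, and subtracts them.

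In this study, we prove the same guarantee, for the same algorithm and under the same assumptions, by writing the profit as

$$\min\{\text{revenue cap}-\text{cost},\ \ \text{total benefit}-\text{cost}\}.$$

For the *cheaper* candidate, both terms can be bounded immediately. It then does not matter where the fractional solution or the candidates lie relative to the kink. The kink identity, the case distinction, and the expansions all drop out. We retain only the standard fact that at most two components are fractional, and we prove it in one sentence. The contribution is a simpler argument, not a better ratio.

Section 2 reviews related work, and Section 3 states the model. Section 4 describes ARSA and proves the main guarantee, followed by the companion guarantee for zero network benefits. Section 5 concludes.

## 2 Literature review

The closest work is Kung and Liao (2018), to whom the model, the algorithm, and both guarantees are due. We keep their overall plan, which is to bound the rounding loss by the spread of the stand-alone profits and to charge that loss to the best single facility. We know of no other proof of their result. Related location models with diminishing returns are studied by Aboolian et al. (2007) and, more recently, by Kung et al. (2026).

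The rounding technique comes from the knapsack literature. Caprara et al. (2000) use basic solutions with at most two fractional components for knapsack problems with a cardinality constraint, and Kung and Liao adapt their idea. Our perturbation proof of this property is the textbook one. Comparing two solutions that differ by one swap is also familiar from constrained spanning trees (Ravi and Goemans, 1996). For the companion guarantee, we borrow the greedy solution of the fractional knapsack problem (Dantzig, 1957). No result from these papers is assumed below.

## 3 Model

### 3.1 The service provider's problem

Let $I=\{1,\dots,n\}$ be the candidate locations. Location $i$ has stand-alone benefit $s_i\ge0$ and construction cost $h_i>0$, and each pair $i<j$ has network benefit $t_{ij}\ge0$. A plan $x\in\{0,1\}^n$ earns

$$z(x)=g\Big(s\cdot x+\sum_{i<j}t_{ij}x_ix_j\Big)-h\cdot x,$$

where $g$ is the effective demand function. Let $z^*$ be the maximum profit. We write

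$$d_i=s_i-h_i,\qquad M=\max_{i\in I}d_i,\qquad m=\min_{i\in I}d_i.$$

### 3.2 Assumptions and the critical ratio

The assumptions are those of Kung and Liao.

**Assumption 1.** *For some $B>0$, $g(b)=\min\{b,B\}$ and $s_i<B$ for every $i\in I$.*

**Assumption 2.** *$M>0$.*

**Assumption 3.** *All $t_{ij}$ equal one constant $t\ge0$.*

Every plan with $k$ facilities thus has network benefit $T_k=tk(k-1)/2$. Building facility $i$ alone earns $d_i$, so $z^*\ge M>0$.

**Definition 1.** *The critical ratio is $r=-m/M$.*

Note that $M-m=(1+r)M$ and $1+r\ge0$.

## 4 Algorithm and worst-case performance analysis

### 4.1 The algorithm ARSA

Under Assumptions 1 and 3, the four steps of ARSA are as follows.

**Approximation.** As $g$ is already a kink function, it is left unchanged.

**Relaxation.** For $k=1,\dots,n$, let $X_k=\{x\in[0,1]^n:\sum_i x_i=k\}$, and find an optimal extreme point $(x,p)$ of

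$$\max\ \{\,p-h\cdot x\ :\ p\le B,\ \ p\le T_k+s\cdot x,\ \ x\in X_k\,\}.\tag{$R_k$}$$

**Sorting.** Order the locations so that $x_{i_1}\ge\dots\ge x_{i_n}$, with any tie-breaking rule. The candidate $\bar x$ builds $i_1,\dots,i_k$. The candidate $\hat x$ builds $i_1,\dots,i_{k-1},i_{k+1}$. For $k=n$, put $\hat x=\bar x$.

**Aggregation.** Return the most profitable candidate over all $k$. Its profit is denoted by $z'$.

Two conventions in the relaxation step come from the proof of Lemma 1 in Kung and Liao (2018), on which their guarantees rest. The network benefit is replaced by the constant $T_k$ *before* integrality is relaxed, and the optimal solution is an *extreme point*.

### 4.2 Two illustrative examples

The general description of ARSA in their Section 4.1 does not spell out these conventions. The following examples show that the guarantee is false without either of them. The proofs do not use the examples.

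**Example 1.** Suppose that we keep pair variables $0\le y_{ij}\le\min\{x_i,x_j\}$ and use $t\sum_{i<j}y_{ij}$ in place of $T_k$. Take $B=10$, $t=20$, $s=(0,0,9)$, and $h=(5,5,6)$. For $k=1$, the only optimal $x$ is $(\frac12,\frac12,0)$, and both candidates earn $-5$. Any plan with two or more facilities costs at least $B$. Hence $z'\le0$, whereas $z^*=3$.

**Example 2.** Suppose that any optimal solution of $(R_k)$ is allowed. Take $B=7$, $t=0$, $s=(5,3,3,3,3)$, and $h=(4,2,2,2,2)$. Here $r=-1$, so the guarantee requires $z'=z^*=2$. For $k=2$, the point $(\frac12,\frac38,\frac38,\frac38,\frac38)$ is optimal, but both of its candidates earn $1$. No plan of another size earns more than $1$.

### 4.3 Worst-case performance analysis of ARSA

We now prove the main guarantee (Kung and Liao, 2018, Proposition 3).

**Proposition 1.** *Under Assumptions 1, 2, and 3, ARSA as specified in Section 4.1 satisfies $\dfrac{z'}{z^*}\ge\dfrac1{2+r}$.*

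*Proof.* Fix $k$, and let $(x,p)$ be the extreme point found by ARSA. Then $x$ maximizes

$$f_k(v)=\min\{\,B-h\cdot v,\ \ T_k+d\cdot v\,\}\tag{1}$$

over $X_k$, and $f_k=z$ on plans with $k$ facilities.

If $x$ had three fractional components, the two equations $\sum_i u_i=0$ and $s\cdot u=0$ would have a nonzero solution supported on them, and both points $(x\pm\varepsilon u,p)$ would be feasible for small $\varepsilon>0$, contradicting extremality. As the components of $x$ sum to $k$, in sorted order they therefore read $1,\dots,1,c,1-c,0,\dots,0$, with $c$ in position $k$. That is,

$$x=c\,\bar x+(1-c)\,\hat x\quad\text{for some }c\in[0,1].\tag{2}$$

(An integral $x$, including the case $k=n$, has $c=1$.)

Let $y$ be the cheaper of $\bar x$ and $\hat x$. These two plans differ by at most one swap, so (2) gives

$$h\cdot y\le h\cdot x\qquad\text{and}\qquad d\cdot y\ge d\cdot x-(M-m).$$

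By (1), $z'\ge z(y)\ge f_k(x)-(M-m)$. Taking $k$ to be the size of an optimal plan, we obtain

$$z^*\le z'+(1+r)M.$$

Finally, take $k=1$. As every $s_i<B$, we have $f_1(v)=d\cdot v$ on $X_1$, so (2) gives $M=f_1(x)=c\,z(\bar x)+(1-c)\,z(\hat x)\le z'$. Hence $z^*\le(2+r)z'$. □

### 4.4 The case of zero network benefits

Kung and Liao (2018, Proposition 4) also state that the ratio is at least $\frac12$ under a stronger assumption.

**Assumption 4.** *All $t_{ij}$ are zero.*

Their argument asserts that the relaxation then uses no location with $d_i<0$. With the cardinality constraint, this can fail. For $B=10$, $s=(6,6,0)$, $h=(2,2,1)$, and $k=2$, we have $f_2(x)=\min\{6+x_3,\,8-5x_3\}$. Every optimal solution has $x_3=\frac13$, although $d_3=-1$.

The guarantee is nevertheless true, as a different choice of $k$ shows. The following proof is a repair rather than a simplification, and Proposition 1 does not depend on it. The condition $z^*>0$ only ensures that the ratio is defined.

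**Proposition 2.** *Under Assumptions 1 and 4, if $z^*>0$, then ARSA as specified in Section 4.1 satisfies $\dfrac{z'}{z^*}\ge\max\Big\{\dfrac12,\dfrac1{2+r}\Big\}$.*

*Proof.* All the functions $f_k$ now equal $f(v)=\min\{B-h\cdot v,\ d\cdot v\}$, which is concave on $\mathbb R^n$. As $z^*>0$, we have $M>0$. Thus Proposition 1 applies, and its proof gives $z'\ge M$. It remains to show that $z'\ge z^*-M$.

List the locations with $d_i>0$ in nonincreasing order of $d_i/h_i$. Let the plan $w$ build the longest initial segment with $s\cdot w\le B$, and let $k\ge1$ be its size. For this $k$, take $x$ and $y$ as in the previous proof. Then

$$B-h\cdot y\ \ge\ f(x)\ \ge\ f(w)=d\cdot w.\tag{3}$$

If $w$ builds the whole list, it is the only $v\in X_k$ with $d\cdot v\ge d\cdot w$. In that case $x=w$ and $z'\ge d\cdot w\ge z^*$.

Otherwise, let $j$ be the next location on the list, and put $\rho=d_j/h_j>0$. Add a fraction of $j$ to $w$ to obtain $w^+$ with $s\cdot w^+=B$, and let $U=d\cdot w^+=B-h\cdot w^+$. Both $w$ and $w^+$ maximize $(d-\rho h)\cdot v$ over $[0,1]^n$. No point of this cube can therefore exceed $w^+$ in both terms of $f$. Hence $f\le U$ on the cube, and

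$$z^*\le U\le d\cdot w+M.$$

If $x$ is integral or $d\cdot y\ge d\cdot w$, then (3) gives $z'\ge d\cdot w$, and we are done.

So suppose that $x$ is fractional and $d\cdot y<d\cdot w$. Choose $\tau\ge0$ such that $q=w+\tau(w-y)$ has $d\cdot q=U$. Since

$$(d-\rho h)\cdot q\ge(d-\rho h)\cdot w=(d-\rho h)\cdot w^+,$$

we have $h\cdot q\le h\cdot w^+$, and thus $f(q)=U$. The components of $q$ sum to $k$. Wherever $x_i$ is integral, we have $y_i=x_i$ and so $q_i-x_i=(1+\tau)(w_i-x_i)$. It follows that $x+\varepsilon(q-x)\in X_k$ for small $\varepsilon>0$. Concavity of $f$ and optimality of $x$ now give $f(x)\ge f(q)=U$.

Thus $x$ maximizes $f$ over the whole cube. This forces $d_i\ge0$ whenever $x_i>0$, because otherwise decreasing $x_i$ would raise both terms of $f$. In particular, the two fractional locations have $d_i\in[0,M]$, so $d\cdot y\ge d\cdot x-M$. Together with $h\cdot y\le h\cdot x$, this yields $z'\ge z(y)\ge U-M\ge z^*-M$. □

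## 5 Concluding remarks

Under Assumptions 1–3, the guarantee $\frac1{2+r}$ follows from three observations. The relaxed solution lies between ARSA's two candidates, the cheaper candidate loses at most $M-m$, and ARSA earns at least $M$. Writing the profit as in (1) makes the second observation immediate.

The argument needs the total benefit to be affine once the number of facilities is fixed. It does not cover unequal network benefits, nor the loss from replacing a smooth demand function by a kink function. Example 1 shows that a guarantee for unequal network benefits would require either further assumptions or a change to the general form of ARSA.
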